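# A Single Quadrotor Controller for All Passive Payloads Hung Below the Center of Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** A payload that swings, stretches or sloshes has dynamics of its own, so its force on a quadrotor cannot be assumed bounded in advance. We give one controller for every passive payload hung from a hook on the thrust axis, below the center of mass. It uses no payload model, payload measurement, force sensor or bound on the payload's mass. From every initial state that is not exactly upside down, the tracking error stays bounded, and the position error tends to zero along every solution that exists for all time. The reference must have bounded, integrable acceleration. We also show that the hook's position is decisive. Among smooth, time-invariant, finite-dimensional controllers, one that exponentially stabilizes hover both unloaded and with every slung point mass exists if and only if the hook is strictly below the center of mass. We determine the exact limit on horizontal stiffness for controllers in this class that no hanging rigid body destabilizes. The results hold for the full dynamics on SE(3), with exact vehicle state, unconstrained thrust and moment, and no aerodynamic drag.

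## I. Introduction

Quadrotors carry parcels on cords, hoses and containers of liquid. Such payloads change between flights, are hard to model, and are seldom instrumented. An operator would like to tune the vehicle once and then attach anything.

The $\mathcal L_1$Quad experiments of Wu et al. [1] suggest that this may be possible. With one set of parameters, their vehicle carried a sloshing bottle and a range of slung weights, including cases in which a PID controller crashed. Their guarantee, however, treats the uncertainty as a bounded function of time and vehicle state. The force of a swinging payload is not of this kind: whether it stays bounded is part of the stability question. This leaves open whether any one controller can be guaranteed for all such payloads.

Model-based designs treat one payload at a time. Geometric controllers exist for a point mass [2] and for a chain [3] attached at the center of mass (COM). An offset attachment is treated in [4] under small angular acceleration, and locally in [5]. These designs feed back the payload's state, which [6] instead estimates from a model. Guarantees for a tank of liquid likewise use a fluid model and liquid measurements [7]. For a single pendulum, [8] gives a law without swing feedback, and [9] finds how fast the attitude loop must be to preserve stability.

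Passivity is the classical way to obtain stability with an unknown mechanical environment [10]. Underactuation obstructs it, because a quadrotor must rotate before it can oppose a lateral force. The design in [11] reshapes a quadrotor's apparent dynamics using a measured or estimated wrench. The recent work [12] shows that making hover a strict energy minimum requires a change of inertia.

In this paper we find a feedback of the vehicle state under which the quadrotor exchanges energy at its hook exactly as a lossless pendulum with an actuated pivot would. The construction draws on kinetic energy shaping [13], [14] and on the use of a point above the COM as an output [15], [16]. The additional requirement here is that the shaped energy must account exactly for the work of the unmeasured hook force.

The contributions are of two kinds.

i) *Guarantees.* One controller handles every passive payload, of any mass, dimension and initial energy, from any attitude except the exactly inverted one (Theorem 1). Below an explicit energy level, it also gives a position tube that depends on the payload only through its mass and initial energy (Theorem 2). The proofs use neither linearization nor time-scale separation. We know of no earlier guarantee of this scope for an underactuated vehicle.

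ii) *Limits of smooth, time-invariant, finite-dimensional feedback.* If the hook is at the COM, as most models assume, every such controller that exponentially stabilizes unloaded hover is destabilized by an arbitrarily light undamped pendulum (Theorem 3). If the hook is below the COM, tolerating all payloads imposes a sharp limit on stiffness and rules out integral action in altitude (Theorem 4).

Throughout, the hook lies on the thrust axis and transmits no moment, the inputs are unconstrained, and drag is neglected. References have integrable acceleration, which covers finite maneuvers followed by hover or cruise.

Section II gives the model and the baseline controller. Section III defines the payload class, and Section IV adds adaptation. Section V states the guarantees, Section VI states the limits, and Section VII concludes. Proofs are in the appendices.

For $x\in\mathbb R^3$, we write $x_i$ for its components, $|x|$ for its norm, and $x_\perp=x-x_3e_3$.

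## II. Quadrotor Dynamics and Baseline Controller

As in [1], $e_3$ points down. Let $b=Re_3$. The hook is at $y=p+hb$, so $h>0$ places it below the COM. If the payload exerts the force $F$ on the hook, then

$$
\begin{aligned}
\dot p&=v, & m\dot v&=mge_3-fb+F,\\
\dot R&=R\Omega^\wedge, & J\dot\Omega&=M-\Omega\times J\Omega+he_3\times R^\top F.
\end{aligned}\tag{1}
$$

The inputs are $f\in\mathbb R$ and $M\in\mathbb R^3$, and $J=\operatorname{diag}(J_1,J_2,J_3)$. Put $\bar J_1=J_2$ and $\bar J_2=J_1$. We take $h>0$ until Section VI.

**Assumption 1.** The reference $p_d$ is $C^2$. With $v_d=\dot p_d$ and $a_d=\ddot p_d$, the acceleration $a_d$ is bounded and $\Delta=\int_0^\infty|a_d|\,dt<\infty$.

Choose a length

$$
\lambda>\lambda_*=\frac{\max\{J_1,J_2\}}{mh},\tag{2}
$$

and set

$$
L=\lambda+h,\quad \mu=\frac{mL}{\lambda},\quad G=\operatorname{diag}(G_1,G_2,m),\quad G_i=\Big(\frac{\lambda^2}{\bar J_i}-\frac{\lambda}{mh}\Big)^{-1}.
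$$

Condition (2) makes $G$ positive definite. The point $p-\lambda b$ serves as a virtual pivot, and its position error is

$$q=p-p_d-\lambda(b-e_3).$$

We also use

$$
V=R^\top(v-v_d),\quad \beta=\Omega\times e_3,\quad u=V-\lambda\beta,\quad \Gamma=R^\top e_3,\quad \Psi=1-b_3.
$$

Thus $\dot b=R\beta$, $\dot q=Ru$, and

$$
\dot y-v_d=R(V+h\beta)=\dot q+L\dot b.\tag{3}
$$

Given a virtual pivot force $w\in\mathbb R^3$, the baseline controller is

$$
\begin{aligned}
n&=V\times\Omega+R^\top(ge_3-a_d),\\
a&=G^{-1}\big[R^\top w-\mu g\Gamma_\perp+\mu(V\cdot\beta)e_3\big],\\
f&=m(n-a)_3,\\
M&=\Omega\times J\Omega+J\big[\lambda^{-1}e_3\times(n-a)-(k_\Omega\Omega_3+k_\psi R_{21})e_3\big].
\end{aligned}\tag{4}
$$

Here $k_\Omega,k_\psi>0$ are heading gains. The law is smooth at every attitude and does not contain $F$.

Define a shaped kinetic energy and two momenta by

$$
T=\tfrac12\mu|V_\perp|^2+\tfrac12u^\top Gu,\qquad N=R(\mu V_\perp+Gu),\qquad \chi=Gu_\perp+\frac{mh}{\lambda}V_\perp .
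$$

**Proposition 1.** *For any locally integrable $w$ and $F$, solutions of (1), (4) satisfy*

$$
\frac{d}{dt}(T+mgL\Psi)=\dot q\cdot w+(\dot y-v_d)\cdot F-\mu V_\perp\cdot R^\top a_d,\tag{5}
$$

$$
\dot N=w+F+R\big[\Omega\times(Gu-\mu u_3e_3)-\mu(R^\top a_d)_\perp\big],\tag{6}
$$

$$
\dot\chi=\Big[R^\top(w-mge_3)+\frac{mh}{\lambda}(V\times\Omega-R^\top a_d)\Big]_\perp .\tag{7}
$$

For a constant reference, (5) is the energy balance of a lossless pendulum with the force $w$ at its pivot and $F$ at its tip. Identity (6) will locate the pivot. Identity (7), in which $F$ does not appear, will exclude a persistent swing.

## III. Payload Characterization

We describe a payload only by what it can do at the hook.

**Assumption 2 (passive payload).** The force $F$ is locally integrable. There are constants $m_L\ge0$, $P_0\in\mathbb R^3$ and $E_0$ such that, with $W=m_Lg$, the functions

$$
P(t)=P_0+\int_0^t(We_3-F),\qquad E(t)=E_0+\int_0^t(We_3-F)\cdot\dot y
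$$

satisfy $E\ge0$ and $|P|^2\le2m_LE$ at all times.

The controller knows none of these constants.

To interpret the assumption, consider a mechanical system of mass $m_L$ and COM $x_L$, acted on only by gravity and the hook. Then $P$ is its momentum. Let $K$ and $U$ be its kinetic and internal potential energies. Suppose that it has no energy source, so that $K+U-W(x_L)_3$ increases by at most $-\int_0^tF\cdot\dot y$. Suppose also that it cannot fall away from the hook, in the sense that $U+W(y-x_L)_3\ge U_{\min}$.

Take $E_0$ to be the initial value of $K+U+W(y-x_L)_3-U_{\min}$. Then $K\le E$, and the Cauchy–Schwarz inequality gives $|P|^2\le2m_LK$. Hence Assumption 2 holds.

The class therefore contains pendulums, chains, rigid and flexible bodies, elastic cables that may go slack, and hanging containers of liquid. No damping is required. Weak solutions of continuum models qualify whenever they obey the momentum balance and the energy inequality, with locally integrable $F$.

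In the frame of the reference, define

$$P_r=P-m_Lv_d,\qquad E_r=E-P\cdot v_d+\tfrac12m_L|v_d|^2.$$

Since $2m_LE_r-|P_r|^2=2m_LE-|P|^2$, we have

$$
E_r\ge0,\qquad |P_r|^2\le2m_LE_r,\qquad \dot E_r=(We_3-F)\cdot(\dot y-v_d)-P_r\cdot a_d.\tag{8}
$$

## IV. Adaptive Augmentation

The pivot is held by a spring, a damper and an estimate of the payload's weight:

$$
w=-kq-d\dot q-\hat We_3 .\tag{9}
$$

For a constant $\tau>0$ and any $\eta(0)$, the estimate is

$$
(t+\tau)\dot\eta=-\eta+fb_3-mg,\qquad \hat W=\eta+\frac{mv_3}{t+\tau}.\tag{10}
$$

By (1), $\frac{d}{dt}[(t+\tau)\hat W]=F_3$. So $\hat W$ is a low-pass filtered force estimate, as in [1], but its bandwidth $1/(t+\tau)$ decays. Theorem 4(ii) shows why a constant bandwidth is unsuitable here.

A sufficiently energetic payload could overturn a virtual pendulum of fixed length. We therefore lengthen the pendulum when needed, using threshold switching in the tradition of [17]. Fix any $\lambda_0>\lambda_*$ and $k_0,d_0>0$. Stage $j\in\{0,1,\dots\}$ uses

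$$
\lambda_j=2^j\lambda_0,\qquad k_j=4^{-j}k_0,\qquad d_j=2^jd_0\tag{11}
$$

in (4) and (9). The active stage is

$$
j(t)=\min\Big\{j:\ \sigma_j<2-\frac1{j+1}\ \text{on }[0,t]\Big\},\qquad \sigma_j=\Psi+\frac{h|V_\perp|^2}{2g\lambda_j^2}.\tag{12}
$$

The index $j(0)$ is finite exactly when $b(0)\ne-e_3$. Since $\sigma_{j+1}\le\sigma_j$, the index then increases in steps of one. The complete controller is (4), (9)–(12). Its only physical parameters are $m$, $J$, $h$ and $g$.

## V. Performance Analysis

Within a stage, the total energy is

$$
H=T+(mg+W)L\Psi+\tfrac12k|q|^2+E_r.\tag{13}
$$

Each term is nonnegative. Define

$$
A=\tau|\hat W(0)-W|+\sqrt{2m_LE_r(0)}+m_L\Delta,
$$

$$
B(x)=e^{m_L/(d\tau)}\Big(\sqrt{x+\frac{A^2}{d\tau}}+\Delta\sqrt{\frac{\mu+m_L}{2}}\Big).
$$

**Proposition 2.** *Under Assumptions 1 and 2, the following hold throughout a stage that begins at time $t_*$:*

$$
|\hat W-W|\le\frac{A+\sqrt{2m_LH}}{t+\tau},\tag{14}
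$$

$$
\dot H\le-\frac d2|\dot q|^2+\frac{A^2+2m_LH}{d(t+\tau)^2}+\sqrt{2(\mu+m_L)H}\,|a_d|,\tag{15}
$$

$$
\sqrt{H(t)}\le B(H(t_*)).\tag{16}
$$

We can now state the main result.

**Theorem 1.** *Let $h>0$ and $b(0)\ne-e_3$. Consider any solution of (1), (4), (9)–(12) on $[0,t_f)$, with $t_f\le\infty$, for which Assumptions 1 and 2 hold.*

*(i) The stage changes finitely many times. The signals $p-p_d$, $v$, $\Omega$, $f$, $M$, $\eta$ and $E$ are bounded.*

*(ii) If $t_f=\infty$, then*

$$
p-p_d\to0,\qquad b\to e_3,\qquad \hat W\to W,\qquad \int_t^{t+1}\big(|v-v_d|^2+|\dot b|^2\big)\to0.
$$

*(iii) If in addition $F$ is bounded, then $v-v_d\to0$ and $\dot b\to0$. Moreover, $\int_t^{t+r}(F-We_3)\to0$ for every $r>0$.*

Part (iii) says that, in the limit, the payload acts on the hook as a dead weight. A motion that exerts no force, such as spin about the vertical, may persist. For a chain, all swinging stops.

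**Corollary 1.** *Let the payload be a finite chain of positive point masses, joined to the hook and to each other by massless rigid links and frictionless ball joints. If $h>0$, Assumption 1 holds and $b(0)\ne-e_3$, then the solution exists for all time and every conclusion of Theorem 1 holds. The direction of each link converges to $e_3$ or $-e_3$, and its rate converges to zero.*

For moderate energies no switch occurs, and the transient has an explicit bound.

**Theorem 2.** *Under Assumptions 1 and 2, let $\bar H=B(H(0))^2$, computed with the parameters of stage 0. If $\bar H<mgL\min\{1,\lambda/h\}$, then $j(t)\equiv0$, the tilt stays below $90^\circ$, and throughout the solution*

$$
|p(t)-p_d(t)|\le\sqrt{2\bar H\Big(\frac1k+\frac{\lambda}{mg}\Big)}.
$$

*Remark 1.* The tube depends on the payload only through $m_L$ and $E_r(0)$. The number of modes, their frequencies and their damping do not enter.

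*Remark 2.* Theorem 1 does not assert that a given continuum model has global solutions. It applies to whichever solutions exist.

## VI. Limits of Time-Invariant Feedback

Now let $h$ have any sign, and let $p_d=0$. Write $x=(p,v,R,\Omega)$. A controller

$$
\dot\xi=\varphi(\xi,x,F),\qquad (f,M)=\kappa(\xi,x),
$$

with finite-dimensional state $\xi$, is called *regular* if:

- $\varphi$ and $\kappa$ are smooth;
- for $F=0$, the closed loop has an equilibrium with $R=I$ and a Hurwitz Jacobian.

The definition permits filtered force or acceleration measurements. It includes stabilizing geometric PD and PID laws and continuous-time disturbance observers.

Let $Y(s)$ be the transfer matrix from $F$ to $\dot y$ at this equilibrium. The static compliance at the hook is $\mathcal C=\lim_{s\to0}Y(s)/s$.

We use three undamped *test loads*, all of which satisfy Assumption 2:

- a *slung mass*, which is a point mass on a massless link of length $\ell$;
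- a *rigid load*, which is a rigid body hung by a ball joint, with its principal axes along $e_1,e_2,e_3$ at rest;
- an *elastic load*, which is a point mass on a linear spring of positive natural length.

The mass of a test load is varied with its geometry and natural frequencies held fixed. By the implicit function theorem, unloaded hover continues, for small mass, to an equilibrium with the load hanging at rest. We call this branch the *hanging equilibrium*. A test load *destabilizes* the controller if, for all sufficiently small positive masses, this equilibrium has an eigenvalue with positive real part.

The next statement adapts the resonance argument of Colgate and Hogan [10] to loads that hang freely.

**Proposition 3.** *A regular controller is destabilized*

- *by a slung mass, if $Y_{11}+Y_{22}$ is not positive real;*
- *by a rigid load, if $Y_{11}$ or $Y_{22}$ is not positive real;*
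- *by an elastic load, if $Y_{33}$ is not positive real.*

By the *static law* we mean (4) and (9) with $\hat W=0$ and with fixed $\lambda>\lambda_*$ and $k,d>0$.

**Theorem 3.** *A regular controller that makes the hanging equilibrium locally exponentially stable for every slung mass exists if and only if $h>0$. More precisely:*

*(i) If $h>0$, the static law is regular and has this property for every mass and length. No test load destabilizes it.*

*(ii) If $h=0$, every regular controller is destabilized by a slung mass.*

*(iii) If $h<0$, a slung mass with $\ell=|h|$ produces a pair of imaginary eigenvalues under every regular controller.*

**Theorem 4.** *(i) Let $h>0$. A regular controller that no rigid load destabilizes satisfies*

$$
\mathcal C_{ii}>\frac1{mg}\Big(h+\frac{\bar J_i}{mh}\Big),\qquad i=1,2.
$$

*The static law has $\mathcal C_{11}=\mathcal C_{22}=1/k+(h+\lambda)/(mg)$. Hence the infimum of $\max\{\mathcal C_{11},\mathcal C_{22}\}$ over these controllers is exactly $(h+\lambda_*)/(mg)$.*

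*(ii) For any $h$, a regular controller with $\mathcal C_{33}=0$ is destabilized by an elastic load.*

*Remark 3.* The length $h+\bar J_i/(mh)$ is the equivalent length of the airframe swung as a compound pendulum about its hook. Thus condition (2) reflects a limit on all regular controllers. For the vehicle of [1], $m=0.62$ kg and $\max\{J_1,J_2\}=3\times10^{-3}$ kg m². A hook 5 cm below the COM then gives a limiting stiffness of about 41 N/m.

*Remark 4.* Part (ii) applies whenever a regular controller removes the altitude sag, whether by an integrator or by a disturbance filter with unit DC gain. It does not conflict with the experiments in [1], since the destabilizing loads are tuned and undamped.

*Remark 5.* The restriction to a hook matters. A particle sliding in a massless spherical bowl, fixed to the airframe and centered at its COM, is a slung mass with $h=0$. By Theorem 3(ii), no regular controller tolerates all passive payloads clamped to the frame.

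## VII. Conclusion

With a hook below the COM, one controller can carry every passive payload without modeling or sensing it. For regular controllers, this placement is necessary for exponential stability with all slung masses, and the static form of the design approaches the best possible horizontal stiffness.

The results are theoretical and assume continuous-time feedback with exact state. Thrust may become negative in large transients. Drag, off-axis hooks, clamped payloads and endlessly accelerating references are not covered. Theorem 1 gives no convergence rate for the position and makes no claim about heading. Extensions to saturated and sampled inputs remain open.

## Appendix A: Proof of Proposition 1

Write $F^b=R^\top F$. Equations (1) and (4) give

$$
\dot V=n-(n-a)_3e_3+\frac{F^b}{m},\qquad \dot\beta_i=\frac{(n-a)_i}{\lambda}+\frac{hF^b_i}{\bar J_i}\quad(i=1,2).
$$

Hence $\dot u_i=a_i+(1/m-\lambda h/\bar J_i)F^b_i$ for $i=1,2$, and $\dot u_3=a_3+F^b_3/m$. The choice of $G$ gives $G_i(1/m-\lambda h/\bar J_i)=-h/\lambda$. Therefore

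$$
\mu\dot V_\perp=\mu(V\times\Omega+g\Gamma-R^\top a_d)_\perp+\frac L\lambda F^b_\perp,\tag{17}
$$

$$
G\dot u=R^\top w-\mu g\Gamma_\perp+\mu(V\cdot\beta)e_3-\frac h\lambda F^b_\perp+F^b_3e_3.\tag{18}
$$

Note that $(V\times\Omega)_3=V\cdot\beta$ and $u_3=V_3$. Since $V\cdot(V\times\Omega)=0$, it follows that $V_\perp\cdot(V\times\Omega)=-u_3\,V\cdot\beta$.

Take the inner product of (17) with $V_\perp$ and of (18) with $u$, and add. The cubic terms cancel. The gravity terms sum to

$$\mu g(V_\perp-u_\perp)\cdot\Gamma=mgL\,\beta\cdot\Gamma=-mgL\dot\Psi.$$

The coefficient of $F^b$ is

$$
\frac L\lambda V_\perp-\frac h\lambda u_\perp+u_3e_3=V+h\beta.
$$

With (3), this proves (5).

Next, let $\pi=\mu V_\perp+Gu$. Adding (17) and (18) gives

$$\dot\pi=R^\top w+F^b+\mu V\times\Omega-\mu(R^\top a_d)_\perp.$$

Since $\dot N=R(\dot\pi+\Omega\times\pi)$ and $\pi-\mu V=Gu-\mu u_3e_3$, we obtain (6).

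Finally, add $h/L$ times (17) to the transverse part of (18). The force cancels, and $\mu-mh/\lambda=m$. This gives (7). ∎

## Appendix B: Proofs of Proposition 2 and Theorem 2

*Proposition 2.* Integrating $\frac{d}{dt}[(t+\tau)\hat W]=F_3=W-\dot P_3$ gives

$$
(t+\tau)(\hat W-W)=\tau(\hat W(0)-W)+P_3(0)-P_3(t).
$$

Since $|P(t)-P(0)|\le|P_r(t)|+|P_r(0)|+m_L\Delta$, (8) implies (14).

By (3), (5), (8) and (9),

$$
\dot H=-d|\dot q|^2-(\hat W-W)\dot q_3-(\mu RV_\perp+P_r)\cdot a_d.\tag{19}
$$

The middle term is at most $\frac d2|\dot q|^2+(\hat W-W)^2/(2d)$. By Cauchy–Schwarz, $|\mu RV_\perp+P_r|\le\sqrt{2(\mu+m_L)H}$. These bounds and (14) give (15).

Consequently $Z=H+A^2/(d(t+\tau))$ satisfies

$$
\dot Z\le\frac{2m_LZ}{d(t+\tau)^2}+\sqrt{2(\mu+m_L)Z}\,|a_d|.
$$

Apply Gronwall's inequality to $\sqrt{Z+\epsilon}$ and let $\epsilon\downarrow0$. This proves (16). ∎

*Theorem 2.* By (13), $\sigma_0\le\max\{1,h/\lambda\}\,H/(mgL)$. Since $H(0)\le\bar H$, the controller starts in stage 0. By (16), $H\le\bar H$ during that stage. Thus $\sigma_0$ stays below a constant smaller than 1, the stage never ends, and $\Psi<1$.

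Finally, $|p-p_d|\le|q|+\lambda\sqrt{2\Psi}$ and $k|q|^2+2mgL\Psi\le2\bar H$. Cauchy–Schwarz and $\lambda\le L$ give the stated bound. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Step 1: switching stops.** Suppose that there are infinitely many stages, and let stage $j$ begin at $t_j$. A subscript $j$ marks quantities computed with that stage's parameters. Put

$$
X_j=T_j+\tfrac12k_j|q_j|^2+E_r\ge0,\qquad x_j=2^{-j}X_j(t_j).
$$

Then $H_j=X_j+(mg+W)L_j\Psi$. Below, $j>j(0)$, and $C$ denotes constants independent of $j$.

We have $H_j(t_j)\le C2^j(1+x_j)$. Since $d_j=2^jd_0$ and $m\le\mu_j\le\mu_0$, (16) gives

$$\sqrt{H_j(t_{j+1})}\le(1+C2^{-j})\Big(\sqrt{H_j(t_j)}+C\Big).$$

Squaring,

$$
H_j(t_{j+1})\le H_j(t_j)+C2^{j/2}(1+x_j).\tag{20}
$$

In particular, $|V_\perp(t_{j+1})|^2\le C2^j(1+x_j)$. The switching rule therefore gives

$$
\Psi(t_{j+1})\ge2-\frac1{j+1}-C2^{-j}(1+x_j),\qquad \Psi(t_j)\le2-\frac1j.
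$$

Subtract the tilt energy from (20) and use $2^j\lambda_0\le L_j\le C2^j$. This yields

$$
0\le2^{-j}X_j(t_{j+1})\le x_j+C2^{-j/2}(1+x_j)-\frac{mg\lambda_0}{j(j+1)}.\tag{21}
$$

We next bound the jump in energy at a switch. As $j\to\infty$, the quadratic forms $T_j$ in $(V,\beta_1,\beta_2)$ converge to the positive definite form

$$\tfrac12m|V|^2+\tfrac12\bar J_1\beta_1^2+\tfrac12\bar J_2\beta_2^2.$$

Hence $T_{j+1}\le\frac65T_j$ for large $j$. Moreover, (11) gives

$$
\sqrt{k_{j+1}}\,q_{j+1}=\tfrac12\sqrt{k_j}\,q_j-\tfrac12\sqrt{k_0}\,\lambda_0(b-e_3).
$$

Thus $X_{j+1}(t_{j+1})\le\frac65X_j(t_{j+1})+k_0\lambda_0^2$. Combining this with (21), for large $j$,

$$
x_{j+1}\le\tfrac23x_j+C2^{-j/2}.
$$

Since $\frac23<2^{-1/2}$, we get $x_j=O(2^{-j/2})$. The right side of (21) is then negative for large $j$, a contradiction.

From now on we work in the last stage and drop the subscript. By (16), $H$ is bounded. Hence so are $q$, $V$, $u$, $\beta$, $E_r$, $P_r$ and $\hat W$. The equation $\dot\Omega_3=-k_\Omega\Omega_3-k_\psi R_{21}$ bounds $\Omega_3$. Since $v_d$ and $a_d$ are bounded, (i) follows.

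Now let $t_f=\infty$. By (14), $\hat W\to W$. Integrating (15) shows that $|u|=|\dot q|$ is square integrable.

**Step 2: the pivot converges.** By (6) and $\dot P_r=We_3-F-m_La_d$,

$$
\frac{d}{dt}(N+P_r)=-kq+\rho,\qquad |\rho|\le C\big(|u|+|\hat W-W|+|a_d|\big).\tag{22}
$$

Fix $r>0$. As $t\to\infty$, the integral $\int_t^{t+r}|\rho|$ tends to zero, and so does the oscillation of $q$ on $[t,t+r]$. Integrating (22) gives

$$
kr\limsup_{t\to\infty}|q(t)|\le2\sup|N+P_r|<\infty.
$$

Since $r$ is arbitrary, $q\to0$.

**Step 3: the limiting motion is an inverted pendulum.** Take any sequence of times tending to infinity, and shift all signals by these times. The signals $R$, $\Omega_3$ and $\chi$ are bounded and have bounded derivatives; for $\chi$ this follows from (7). By the Arzelà–Ascoli theorem, a subsequence of their shifts converges locally uniformly on $\mathbb R$ to limits $\bar R$, $\bar\Omega_3$, $\bar\chi$.

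The shifts of $u$, $a_d$ and $w+We_3$ are bounded and tend to zero in $L^2_{\rm loc}$. We also have

$$
\chi=mh\beta+\Big(G+\frac{mh}{\lambda}I\Big)u_\perp,\qquad V=u+\lambda\beta,\qquad \Omega=e_3\times\beta+\Omega_3e_3.\tag{23}
$$

So the shifts of $\beta$, $V$, $\Omega$ converge in $L^2_{\rm loc}$ to continuous limits, with $\bar\chi=mh\bar\beta$ and $\bar V=\lambda\bar\beta$. Passing to the limit in the integral forms of $\dot R=R\Omega^\wedge$ and (7) gives

$$
\dot{\bar R}=\bar R\bar\Omega^\wedge,\qquad (\dot{\bar\beta}+\bar\Omega\times\bar\beta)_\perp=-c\,(\bar R^\top e_3)_\perp,\qquad c=\frac{mg+W}{mh}\ge\frac gh.
$$

Thus $\bar b=\bar Re_3$ is $C^2$ and satisfies

$$\ddot{\bar b}=-c(e_3-\bar b_3\bar b)-|\dot{\bar b}|^2\bar b.$$

Its third component $z=\bar b_3$ obeys

$$
\ddot z=-c(1-z^2)-|\dot{\bar b}|^2z.\tag{24}
$$

**Step 4: the limiting motion is level flight.** In the last stage, $\sigma_j<2-1/(j+1)$ at all times. In the limit,

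$$1-z+\frac{h|\dot{\bar b}|^2}{2g}\le2-\frac1{j+1}.$$

This holds almost everywhere, and hence everywhere by continuity. It implies $z>-1$ and $|\dot{\bar b}|^2\le2c(1+z)$.

Where $z\ge0$, (24) gives $\ddot z\le-c(1-z^2)$. Where $z<0$, it gives

$$
\ddot z\le-c(1-z^2)-2cz(1+z)=-c(1+z)^2.
$$

So $\ddot z\le0$ everywhere, with strict inequality unless $z=1$. A bounded concave function on $\mathbb R$ is constant. Hence $z\equiv1$, and therefore $\bar\beta=\bar\chi=0$.

The sequence of times was arbitrary, so $b\to e_3$ and $\chi\to0$. Then $p-p_d=q+\lambda(b-e_3)\to0$. The integral statement in (ii) follows from (23) and $u\in L^2$.

**Step 5: bounded force.** If $F$ is bounded, then $\dot u$ is bounded by (18). Since $u\in L^2$, we get $u\to0$. By (23), $\beta$, $V$ and $N$ tend to zero. Integrating (6) over $[t,t+r]$ completes the proof of (iii). ∎

*Corollary 1.* The chain satisfies Assumption 2, and its kinetic energy is at most $E$. Within each stage, the closed loop is an ordinary differential equation that is smooth in the state. Theorem 1(i) excludes both finite escape and accumulation of switches, so the solution is global. The link forces and all accelerations are continuous functions of bounded quantities, so they are bounded. Thus Theorem 1(iii) applies.

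Let $x_i$ be the position of mass $m_i$, with $x_0=y$. Let $\nu_i$ be the direction of link $i$, and $F^{(i)}$ the force that it exerts at $x_{i-1}$. Then

$$
F^{(1)}=F,\qquad \nu_i\times F^{(i)}=0,\qquad m_i\ddot x_i=m_ige_3-F^{(i)}+F^{(i+1)}.
$$

Given any time shifts tending to infinity, pass to a subsequence along which every $\nu_i$ converges locally uniformly. Let $W_i=g\sum_{l\ge i}m_l>0$. We claim that $x_{i-1}-p_d$ tends to a constant and that $F^{(i)}\to W_ie_3$ weak-*.

For $i=1$, this is Theorem 1. If it holds for $i$, then the limit of $\nu_i$ is parallel to $e_3$, and so is constant. Hence $x_i-p_d$ tends to a constant, and $\ddot x_i\to0$ in distributions. Newton's equation then gives the claim for $i+1$.

It follows that $\nu_i(t)\times e_3\to0$. By continuity, $\nu_i$ converges to $e_3$ or $-e_3$. Since $\ddot\nu_i$ is bounded, $\dot\nu_i\to0$. ∎

## Appendix D: Proof of Proposition 3

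A test load of mass $\varepsilon$, linearized at rest, responds to the hook velocity by

$$
\delta F=-\varepsilon sD(s)\,\dot y,\qquad D(s)=\operatorname{diag}\Big(1-\frac{\alpha_is^2}{s^2+\omega_i^2}\Big)_{i=1,2,3}.
$$

The coefficients are as follows.

- A slung mass has $\alpha_1=\alpha_2=1$, $\alpha_3=0$ and $\omega_1^2=\omega_2^2=g/\ell$.
- For a rigid load, let $\ell$ be the distance from the hook to its COM, and let $r_i$ be its radius of gyration about the COM for swing along $e_i$. Then $\alpha_i=\ell^2/(\ell^2+r_i^2)$ and $\omega_i^2=g\ell/(\ell^2+r_i^2)$ for $i=1,2$, and $\alpha_3=0$. We take $r_1=\ell$ and $r_2=\ell/2$, so that $\omega_1\ne\omega_2$.
- An elastic load of stiffness $\varepsilon\omega_3^2$ and natural length $\ell_0>0$ has all $\alpha_i=1$, and $\omega_1^2=\omega_2^2=g/(\ell_0+g/\omega_3^2)<\omega_3^2$.

Let $\Pi$ be the orthogonal projection onto the horizontal plane or onto the single axis named in the proposition. The function $\operatorname{tr}(\Pi Y)$ is stable and strictly proper. If it is not positive real, the minimum principle gives an $\omega>0$ with $\operatorname{Re}\operatorname{tr}(\Pi Y(\mathrm i\omega))<0$. Hence $\Pi Y(\mathrm i\omega)$ has an eigenvalue $\gamma$ with $\operatorname{Re}\gamma<0$.

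Choose the corresponding load so that exactly the axes selected by $\Pi$ resonate at $\omega$. Let $\alpha>0$ be their common coefficient. Let $Y_\varepsilon$ be the vehicle's transfer matrix at its equilibrium under the constant force $\varepsilon ge_3$. For small $\varepsilon$ it is stable, and $Y_\varepsilon\to Y$ uniformly near $\mathrm i\omega$.

Put $s=\mathrm i\omega+\varepsilon\zeta$. Locally uniformly in $\zeta\ne0$,

$$
\det\big(I+\varepsilon sD(s)Y_\varepsilon(s)\big)\longrightarrow\det\Big(I+\frac{\alpha\omega^2}{2\zeta}\Pi Y(\mathrm i\omega)\Big).
$$

The limit is not identically zero. It vanishes at $\zeta=-\alpha\omega^2\gamma/2$, which has positive real part. By Hurwitz's theorem, for all small $\varepsilon$ the left side vanishes at some $s$ with $\operatorname{Re}s>0$.

A null vector at this $s$ gives a force $\delta F\,e^{st}$ that the linearized vehicle and load reproduce around the loop. The resulting hook velocity is nonzero. Hence $s$ is an eigenvalue of the interconnection. ∎

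## Appendix E: Proofs of Theorems 3 and 4

We use the following classical facts about a nonzero rational positive real function [18]:

- Its reciprocal is positive real.
- It is positive on the positive real axis.
- Any pole or zero at $0$ or $\infty$ is simple, with a positive leading coefficient.
- Subtracting the principal part at such a pole leaves a positive real function, possibly zero.

Fix a regular controller and $i\in\{1,2\}$. The linearization of (1) at unloaded hover gives

$$m\ddot p_i=-mgb_i+F_i,\qquad y_i=p_i+hb_i.$$

Also, $\ddot b_i$ equals $hF_i/\bar J_i$ plus a linear function of the closed-loop state. So the transfer function $\Theta_i$ from $F_i$ to $b_i$ is stable, and

$$
Y_{ii}(s)=\frac1{ms}+\frac{hs^2-g}{s}\,\Theta_i(s),\qquad \Theta_i(s)=\frac{h}{\bar J_is^2}+O(s^{-3})\quad(s\to\infty).\tag{25}
$$

*Theorem 3(i).* Under the static law, the hanging equilibrium has $q=(W/k)e_3$. After shifting $q$ by this constant, the law is (9) with $\hat W=W$. For a test load, take $E$ to be its kinetic energy plus its potential energy relative to the hook, with minimum zero. By (19), $\dot H=-d|\dot q|^2$.

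The equilibrium minimizes $H$. Hence the quadratic part $H_2$ of $H$ satisfies $\dot H_2=-d|\dot q|^2$ along the linearized dynamics. The form $H_2$ is positive definite in all variables except the vehicle's heading $\psi$, its yaw rate, and the heading of a rigid load. These excluded variables do not enter the linearized equations of the others. They contribute the stable block $\ddot\psi=-k_\Omega\dot\psi-k_\psi\psi$ and, for a rigid load, a zero eigenvalue. So no eigenvalue has positive real part.

For a slung mass or no load, consider a linearized solution that is bounded on $\mathbb R$ and has $\dot q\equiv0$. The linearization of (22) forces $q=0$. The linearization of (7) reads

$$mh\ddot b_\perp=(mg+W)b_\perp,$$

so $b_\perp=0$ and $V=0$. Then (17) gives $F_\perp=0$, so the link, if present, is vertical and at rest. By LaSalle's principle, the Jacobian is Hurwitz.

*Theorem 3(ii).* For $h=0$, (25) gives

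$$\bar Y=\tfrac12(Y_{11}+Y_{22})=\frac1{ms}+O(s^{-4}).$$

If $\bar Y$ were positive real, then $1/\bar Y-ms$ would be positive real and $O(s^{-2})$ at infinity. It would therefore vanish identically. This gives $\bar Y=1/(ms)$, which contradicts the stability of $\bar Y$. Proposition 3 now applies.

*Theorem 3(iii).* Let $\ell=-h$, and let $\delta=(x_L-p)_\perp$. Then $(x_L-y)_\perp=\delta+\ell b_\perp$. The linearized horizontal equations are

$$
(\ddot x_L)_\perp=-\frac g\ell(\delta+\ell b_\perp),\qquad m\ddot p_\perp=-(mg+W)b_\perp+\frac W\ell(\delta+\ell b_\perp).
$$

Together they give

$$\ddot\delta=-\frac{mg+W}{m\ell}\,\delta.$$

No input appears, so the two imaginary roots are closed-loop eigenvalues. ∎

*Theorem 4(i).* By Proposition 3, $Y_{ii}$ is positive real. Near zero, $Y_{ii}=\mathcal C_{ii}s+O(s^2)$, so $\mathcal C_{ii}>0$. By (25), $Y_{ii}\sim1/(\bar m_is)$ at infinity, where $1/\bar m_i=1/m+h^2/\bar J_i$. Therefore

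$$
\frac1{Y_{ii}(s)}=\bar m_is+\frac1{\mathcal C_{ii}s}+Q(s),
$$

with $Q$ positive real. The function $Q$ is nonzero, since otherwise $Y_{ii}$ would have poles on the imaginary axis.

At $s_0=\sqrt{g/h}$, (25) gives $1/Y_{ii}(s_0)=ms_0$, whatever the controller. Since $Q(s_0)>0$,

$$
\frac1{\mathcal C_{ii}}<(m-\bar m_i)\frac gh=\frac{m^2gh}{\bar J_i+mh^2}.
$$

This is the stated bound.

For the static law under a small constant horizontal force, (6) gives $q=F/k$. To first order, (17) gives $b_\perp=F/(mg)$. Since $y_\perp=q_\perp+Lb_\perp$, the compliance is $1/k+L/(mg)$. By Theorem 3(i), no rigid load destabilizes this law. Letting $k\to\infty$ and $\lambda\downarrow\lambda_*$ gives the infimum.

*Theorem 4(ii).* The function $Y_{33}$ is nonzero, since $Y_{33}\sim1/(ms)$ at infinity. If $\mathcal C_{33}=0$, it has a zero of order at least two at the origin. It is therefore not positive real, and Proposition 3 applies. ∎
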